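# Moment-Matched Downsampling Gives Smooth Fourier Neural Operators Spectral Accuracy on Rough Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) is defined on a continuum and run on a grid with $N$ points in each of $d$ dimensions. Known bounds on the resulting error are algebraic in $N$, with an exponent set by the regularity of the input. We show that this limit can be removed when full-resolution data are available for one preprocessing step. Take almost any draw from a Gaussian field on the torus with power-law spectrum, of any positive regularity, and any square-integrable label. For all large $N$ we convert this pair into two grid arrays, without reference to a network. On these arrays, every standard FNO with analytic activations reproduces its retained continuum Fourier coefficients and its continuum loss gradients with error $O(\exp(-cN^\gamma))$, for some $\gamma>0$ and uniformly over bounded parameter sets. For $C^\infty$ activations the error decays faster than every power of $N$. The proof rests on a Markov inequality for polynomials on the graph of a Gaussian field. If signed quadrature weights are allowed, all bounded measurable inputs with $m$ channels are covered, with $\gamma=d/(d+m)$. For GeLU, this exponent is optimal among bounded rules with $N^d$ points.

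## 1 Introduction

Fourier neural operators [2] learn maps between function spaces, such as solution operators of partial differential equations. Each layer combines a pointwise network with finitely many Fourier coefficients of the current state. The definition treats these coefficients as exact integrals, and an implementation computes them by the FFT. Since the parameters do not refer to a grid, a model intended for fine data can be trained on a cheaper, coarser copy of those data.

Trautner, Lanthaler and Stuart [1] estimated the price of doing so. For smooth activations and inputs in $H^s$ with $s>d/2$, the grid states and the continuum states differ by $O(N^{-s})$. Their experiments on Gaussian random fields show algebraic rates that follow $s$. They also proposed training on subsampled data and refining the grid when progress stalls. If a training pair $(a,u)$ is replaced by coarse arrays $(\tilde a,\tilde u)$, the optimizer follows

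$$
\nabla_\theta\mathcal L^N_\theta(\tilde a,\tilde u)=\underbrace{\nabla_\theta\mathcal L^\infty_\theta(a,u)}_{\text{continuum gradient}}+\underbrace{\big[\nabla_\theta\mathcal L^N_\theta(\tilde a,\tilde u)-\nabla_\theta\mathcal L^\infty_\theta(a,u)\big]}_{\text{discretization error}},\tag{1.1}
$$

where $\mathcal L^N$ is the loss at resolution $N$. The underlying question is how fine the grid must be for the second term to fall below $\epsilon$. The rate of [1] suggests $N\approx\epsilon^{-1/s}$. We prove that a power of $\log(1/\epsilon)$ suffices for power-law Gaussian inputs and analytic activations, whatever $s>0$ is. The network, the FFT and the loss stay the same, and only the arrays change.

The starting point is that an FNO communicates across space only through integrals $\int F(x,a(x))\,dx$. The function $F$ is as regular as the activation, however rough $a$ may be. It is therefore enough for $\tilde a$ to reproduce these integrals when $F$ is a polynomial of high degree.

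This is a constrained quadrature problem. The FFT fixes the spatial nodes and gives them equal weights, so only the values of $\tilde a$ can move. For some inputs the problem has no solution. We show that it has one for Gaussian inputs, because their graphs stay away from algebraic hypersurfaces at most scales.

### 1.1 Contributions

- **(C1)** For power-law Gaussian inputs of any positive regularity, we construct a network-independent downsampling. With it, the unmodified FNO has stretched-exponential discretization error for analytic activations and superalgebraic error for smooth ones (Theorem 3.2).
- **(C2)** We prove that the graph of such a field satisfies a Markov inequality, for every spatial dimension and every number of channels (Theorem 3.5).
- **(C3)** With signed quadrature weights and analytic activations, we obtain the rate $\exp(-cN^{d/(d+m)})$ for all bounded measurable inputs (Theorem 3.3).
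- **(C4)** We show that the exponent in (C3) is optimal for GeLU among bounded rules. We also prove algebraic lower bounds for ReLU, for linear downsampling, and for the unweighted FNO on worst-case Sobolev inputs (Theorem 4.2).

Section 2 fixes notation and Section 3 states (C1)–(C3). Section 4 treats training and (C4), and Section 5 concludes. The main proofs are in the appendices.

### 1.2 Related work

The estimate of [1] was extended to fractional regularity, nonsmooth activations and other kernels by Bendahi et al. [3]. Dilen et al. [4] replace the grid by a rank-1 lattice. Bartolucci et al. [5] address aliasing through the design of the architecture. Multilevel and multiresolution training [6, 7] continue to use fine samples during optimization. All the error bounds we know of for inputs of finite regularity are algebraic.

Furuya et al. [8] and Mis et al. [9] regard a neural operator as a function of the measure carried by the graph of its input, and prove stability in Wasserstein distance. We use the same viewpoint, but compare measures through their moments.

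Replacing a data set by a small point set with two arrays of weights, so as to preserve a squared loss, is due to Dick and Feischl [10]. A lattice version is in [11]. Theorem 3.3 adapts that idea to the graph of a single input and to the FFT grid. Theorem 3.2 allows no weights. It is closer to the theory of designs [12, 13], where polynomial derivative bounds also play a central role. There, the nodes move freely in a space that is given in advance.

Markov inequalities are classical for domains with polynomial cusps [14]. Diederich and Fornæss [15] showed that a smooth curve need not be pluripolar. We know of no Markov inequality for Gaussian graphs. Our one-scale estimate uses the $L^2$ method of Bombieri [16] and Demailly [17], and its iteration over cubes resembles Logunov's treatment of doubling indices [18]. We also borrow Tao's slowly varying envelopes, the local nondeterminism of Berman and Pitt, and a Peierls counting argument.

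## 2 Notation

Inputs are functions $a:\mathbb T^d\to\mathbb R^m$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and we put $D=d+m$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb D(w,r)$ for the open complex polydisc with center $w$ and radius $r$. The Hölder seminorm and norm are
$$[f]_\alpha=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|_\infty^\alpha},\qquad \|f\|_{C^\alpha}=\max(\|f\|_\infty,[f]_\alpha).$$
Constants $c,C>0$ may change from line to line.

Let $\lambda_N$ be the uniform probability measure on the grid $X^{(N)}=N^{-1}\{0,\dots,N-1\}^d$, and let $\lambda_\infty$ be Lebesgue measure. The norm of $L^2(\lambda_N)$ is $\|\cdot\|_N$. An *array* is a function on $X^{(N)}$.

Let $\Pi_L$ be the space of real functions on $\mathbb T^d\times\mathbb R^m$ in the span of $e^{2\pi i\langle k,x\rangle}z^\nu$, with $|k|_\infty,|\nu|_\infty\le L$. We call them polynomials and regard them as entire functions on $\mathbb C^D$. The graph of $a$ is $\Gamma$, and $\|p\|_\Gamma=\sup_x|p(x,a(x))|$. The periodic positional encoding is
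$$\iota(x,z)=\big((\cos2\pi x_j,\sin 2\pi x_j)_{j\le d},\,z\big).$$

**Definition 2.1 (Fourier neural operator).** Fix a depth $T$, the layer widths, a cutoff $K$ and an activation $\sigma$. For $N\in\mathbb N\cup\{\infty\}$, set $v_0(x)=\mathcal P(\iota(x,a(x)))$ and, for $0\le t<T$,

$$
c_t(k)=\int v_t(x)e^{-2\pi i\langle k,x\rangle}\,d\lambda_N(x),\qquad |k|_\infty\le K,\tag{2.1}
$$

$$
v_{t+1}(x)=\sigma\Big(W_tv_t(x)+b_t+\operatorname{Re}\sum_{|k|_\infty\le K}P_t^{(k)}c_t(k)e^{2\pi i\langle k,x\rangle}\Big).\tag{2.2}
$$

The output is $\Psi^N_\theta(a)=\mathcal Q(v_T)$. Here $\mathcal P$ and $\mathcal Q$ are feedforward networks, and $\theta$ collects all parameters. We write $c^N_\theta(a)$ for the list of all coefficients (2.1).

If the list $c$ is treated as a free variable, then (2.2) acts pointwise. It defines functions $V_t$ and $O$, independent of $N$ and $a$, such that

$$
v_t(x)=V_t\big(x,a(x);\theta,c^N_\theta(a)\big),\qquad \Psi^N_\theta(a)(x)=O\big(x,a(x);\theta,c^N_\theta(a)\big).\tag{2.3}
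$$

Thus the resolution enters the network only through $c^N_\theta(a)$.

The loss is $\mathcal L^N_\theta(a,u)=\|\Psi^N_\theta(a)-u\|_N^2$. The reduced loss $\ell^N_\theta(a,u)=\mathcal L^N_\theta(a,u)-\|u\|_N^2$ has the same gradients and minimizers.

## 3 Main results

The data $(a,u)$ are given at a reference resolution $M$, which is either $\infty$ or a multiple of $N$. For arrays $(\tilde a,\tilde u)$, a closed ball $\Theta$ of parameters and an integer $j\ge0$, define the discretization error

$$
\mathcal E_j=\big\|c^N_\theta(\tilde a)-c^M_\theta(a)\big\|_{C^j(\Theta)}+\big\|\ell^N_\theta(\tilde a,\tilde u)-\ell^M_\theta(a,u)\big\|_{C^j(\Theta)}.
$$

For $M=\infty$, the quantity $\mathcal E_1$ bounds the last term of (1.1). By (2.3), $\mathcal E_0$ also controls predictions, as Corollary 4.1 records.

**Assumptions 3.1.**

- **(A1)** For some $s>0$, the input has components
$$a_i(x)=\sum_{k\in\mathbb Z^d}\varsigma_k\,\chi_{i,k}\big(\cos2\pi\langle k,x\rangle+\sin2\pi\langle k,x\rangle\big).$$
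The $\chi_{i,k}$ are independent standard normals, $\varsigma_0\ge0$, and $c|k|^{-s-d/2}\le\varsigma_k\le C|k|^{-s-d/2}$ for $k\ne0$.
- **(A2)** All activations are real analytic on $\mathbb R$.

Assumption (A1) includes the measures $\mathcal N(0,(I-\Delta)^{-s-d/2})$. Its samples lie in $H^{s'}$ exactly when $s'<s$. They also lie in $C^\alpha$, where throughout
$$\alpha=\tfrac12\min(s,1).$$
Assumption (A2) includes GeLU and tanh.

**Theorem 3.2.** *Assume (A1) and let $\tau>0$. There are $\gamma>0$ and a random integer $N_*(a)$, with $\mathbb P(N_*>N)\le CN^{-\tau}$, for which the following holds. For every $N\ge N_*$, every reference resolution $M$ and every $u\in L^2(\lambda_M)$, there are arrays $\tilde a,\tilde u$, independent of the network, with*
$$\max_{X^{(N)}}|\tilde a-a|\le N^{-\alpha/2},\qquad\|\tilde u\|_N\le\|u\|_M,$$
*such that for every architecture satisfying (A2), every $\Theta$ and every $j$,*
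$$\mathcal E_j\le C(1+\|u\|_M)\exp(-cN^\gamma).\tag{3.1}$$
*If the activations are only $C^\infty$, then $\mathcal E_j\le C_r(1+\|u\|_M)N^{-r}$ for every $r>0$. The constants in these two bounds depend only on the architecture, $\Theta$, $j$, $\gamma$, $r$ and an upper bound for $\|a\|_\infty$.*

For a variant with no probabilistic hypothesis, we allow the state to be multiplied by a scalar array $\omega$ before each FFT. This *weighted FNO* uses $\omega\lambda_N$ in place of $\lambda_N$ in (2.1). If $\Psi$ is its output, its reduced loss is $\int(\omega|\Psi|^2-2\tilde u\cdot\Psi)\,d\lambda_N$.

**Theorem 3.3.** *Let $a:\mathbb T^d\to[-R,R]^m$ be measurable and let $u\in L^2(\lambda_M)$. For every $N$ there are arrays $\tilde a,\tilde u,\omega$, independent of the network and with $\int|\omega|\,d\lambda_N\le3^D$, such that every weighted FNO satisfying (A2) has*
$$\mathcal E_j\le C(1+\|u\|_M)\exp\big(-cN^{d/(d+m)}\big).$$
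*The constants depend only on the architecture, $\Theta$, $j$ and $R$.*

**Remark 3.4.** In Theorem 3.2, $N_*$ remains almost surely finite under any law that is absolutely continuous with respect to that of (A1). Lognormal inputs $e^a$ are handled by the array $e^{\tilde a}$, since the proof uses only that the lifting is analytic in $(x,z,\theta)$. Theorem 3.3 covers discontinuous inputs such as two-phase media.

The main step toward Theorem 3.2 is to show that a polynomial which is small on the graph is also small near the graph. We say that $a$ has *property $\mathsf M(L,\delta)$* if

$$
|p(w)|\le e\,\|p\|_\Gamma\qquad\text{for all }p\in\Pi_L,\ x\in\mathbb R^d,\ w\in\mathbb D\big((x,a(x)),\delta\big).
$$

By Cauchy's estimate, this gives the Markov inequality $\|\nabla p\|_\Gamma\le C\delta^{-1}\|p\|_\Gamma$, including for derivatives transverse to the graph.

**Theorem 3.5.** *Assume (A1) and let $\tau>0$. There are $\gamma_0\in(0,1]$ and $C$ such that, for each $\delta\in(0,1)$, with probability at least $1-C\delta^\tau$, property $\mathsf M(L,\delta)$ holds for all $L\le\delta^{-\gamma_0}$.*

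A deterministic lemma turns this property into an exact quadrature rule on the grid.

**Lemma 3.6.** *Suppose that $a$ has property $\mathsf M(L,\delta)$ with $1\le L\le1/\delta$, and that $[a]_\alpha\le H$ with $H\ge1$. There is $C_*=C_*(d,m,\alpha)$ such that, if*
$$N^{\alpha/2}\ge C_*(H/\delta)^{1+3d/(2\alpha)},\tag{3.2}$$
*then some array $\tilde a$ with $\max_{X^{(N)}}|\tilde a-a|\le N^{-\alpha/2}$ satisfies*
$$\int p(x,\tilde a(x))\,d\lambda_N=\int p(x,a(x))\,d\lambda_M\qquad\text{for all }p\in\Pi_L.\tag{3.3}$$

## 4 Consequences and limits

### 4.1 Training on moment-matched data

The proof of Theorem 3.2 gives a procedure that is run once per training pair, with $L=\lceil N^\gamma\rceil$.

1. Compute the right side of (3.3) for a basis of $\Pi_{2L}$.
2. Start from the point samples of $a$. Repeatedly add the correction of least norm that solves the linearized moment equations, keeping the derivative frozen at the starting point. The iterates converge geometrically to $\tilde a$.
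3. Fit $u(x)$ by $p_u(x,a(x))$ in least squares, where the components of $p_u$ lie in $\Pi_L$. Set $\tilde u(x)=p_u(x,\tilde a(x))$.

The same arrays then serve for every epoch and every architecture.

**Corollary 4.1.** *Apply Theorem 3.2 or Theorem 3.3 to each pair of a finite training set. Let $\epsilon_N$ be the largest of the resulting bounds on $\mathcal E_1$.*

1. *A minimizer over $\Theta$ of the mean coarse loss minimizes the mean reference loss up to $2\epsilon_N$.*
2. *Run gradient descent on the coarse loss and on the reference loss, with the same initialization, batches and step sizes. If the step sizes sum to $t$ and both runs stay in $\Theta$, the iterates differ by at most $te^{Ct}\epsilon_N$.*
3. *For each training input and each $\theta\in\Theta$,*
$$\sup_x\big|O\big(x,a(x);\theta,c^N_\theta(\tilde a)\big)-\Psi^M_\theta(a)(x)\big|\le C\epsilon_N.$$

*Proof.* The reduced losses differ by at most $\epsilon_N$ on $\Theta$, which gives the first claim. The reference gradients are Lipschitz on $\Theta$. A step of size $h$ therefore changes the distance $\Delta$ between iterates to at most $(1+Ch)\Delta+h\epsilon_N$, which gives the second. The third follows from (2.3), since $O$ is locally Lipschitz in $c$. ∎

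### 4.2 Lower bounds

Fix $R\ge1$ and let $Z=\mathbb T^d\times[-R,R]^m$. A *rule* is a signed measure $\tilde\mu$ supported on at most $N^d$ points of $Z$, with total variation at most $3^D$. Both of our constructions produce rules, namely the images of $\lambda_N$ and $\omega\lambda_N$ under $x\mapsto(x,\tilde a(x))$.

Let $\mu$ be the image of Lebesgue measure under $x\mapsto(x,a(x))$, and put
$$
\operatorname{err}(\tilde\mu)=\sup_{|(\theta_0,\theta')|_\infty\le1}\Big|\int\sigma(\theta_0+\langle\theta',\iota\rangle)\,d(\mu-\tilde\mu)\Big|.
$$
This is the error in the single coefficient $c_0(0)$ when the lifting is one neuron. It is therefore a lower bound for $\mathcal E_0$ for that architecture, when $M=\infty$ and $\Theta$ contains these parameters.

**Theorem 4.2.** *The following hold for all large $N$, with constants independent of $N$ and of the rule.*

- **(a)** *Let $\sigma$ be GeLU and assume (A1). For almost every $a$ with $\|a\|_\infty\le R$, every rule has $\operatorname{err}\ge\exp(-CN^{d/(d+m)}\log N)$.*
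- **(b)** *Let $\sigma$ be ReLU and let $a\in C^\alpha$ be nonconstant. Every rule has $\operatorname{err}\ge cN^{-d(1+d/\alpha)}$.*
- **(c)** *Let $\sigma$ be GeLU. There is a smooth $a$, depending on $N$ and with $\|a\|_{H^s},\|a\|_\infty\le1$, for which every rule given by an unweighted array has $\operatorname{err}\ge N^{-C}$.*
- **(d)** *Let $\sigma$ be GeLU, assume (A1), and suppose $\mathbb P(\|a\|_\infty\le R)\ge3/4$. A rule that is a measurable function of $mN^d$ fixed continuous linear measurements of $a$ has $\operatorname{err}\ge N^{-C}$ with probability at least $1/2$.*

Part (d) applies to point sampling, pooling and spectral truncation, so none of them can attain (3.1). Together with Theorem 3.2, part (b) separates GeLU from ReLU at every input regularity. In the experiments of [1], the two activations differ only for $s>3/2$.

## 5 Conclusions

When fine data can be preprocessed, finite input regularity does not force an algebraic discretization error. For power-law Gaussian inputs and analytic activations, a polylogarithmic grid gives the standard FNO its full-resolution gradients to any prescribed accuracy. Quadrature weights extend this to all bounded inputs.

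The results are asymptotic, and we report no experiments. The proof gives a very small $\gamma$ and a large $N_*$, and the constants depend on the network, as they do in [1]. The best exponent without weights remains open, as does the conditioning of the moment equations in floating-point arithmetic.

## References

[1] M. Trautner, S. Lanthaler, A. M. Stuart. Discretization error of Fourier neural operators. arXiv:2405.02221.

[2] Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.

[3] A. Bendahi, A. Fradin, J. Peralez, J. Digne, M. Nadri. Stability and discretization error of state space model neural operators. arXiv:2605.18905.

[4] J. Dilen, A. Keller, F. Y. Kuo, D. Nuyens. Fourier neural operators with rank-1 lattice points and hyperbolic cross. arXiv:2606.08871.

[5] F. Bartolucci et al. Representation equivalent neural operators: a framework for alias-free operator learning. NeurIPS, 2023.

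[6] J. Rowbottom, S. Fresca, P. Lio, C.-B. Schönlieb, N. Boullé. Multi-level Monte Carlo training of neural operators. arXiv:2505.12940.

[7] M. Sakarvadia et al. The false promise of zero-shot super-resolution in machine-learned operators. arXiv:2510.06646.

[8] T. Furuya, D. Mis, I. Dokmanić, M. V. de Hoop, M. Lassas. Function graph transformers universally approximate operators between function spaces. arXiv:2605.17968.

[9] S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas, M. V. de Hoop. All roads lead to Markov kernel networks. arXiv:2611.10051.

[10] J. Dick, M. Feischl. A quasi-Monte Carlo data compression algorithm for machine learning. J. Complexity 67, 2021.

[11] M. Gnewuch, K. Harsha, M. Wnuk. Data compression using rank-1 lattices for parameter estimation in machine learning. Preprint, 2024.

[12] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. Ann. of Math. 178, 2013.

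[13] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. Trans. Amer. Math. Soc. 367, 2015.

[14] W. Pawłucki, W. Pleśniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. Math. Ann. 275, 1986.

[15] K. Diederich, J. E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. Duke Math. J. 49, 1982.

[16] E. Bombieri. Algebraic values of meromorphic maps. Invent. Math. 10, 1970.

[17] J.-P. Demailly. Regularization of closed positive currents and intersection theory. J. Algebraic Geom. 1, 1992.

[18] A. Logunov. Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure. Ann. of Math. 187, 2018.

[19] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[20] T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. Math. Z. 195, 1987.

[21] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 1973.

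# Appendices

## A Polynomial moments and discretization error

Let $\mu$ be a signed measure and $\nu$ a vector measure on $Z=\mathbb T^d\times[-R,R]^m$. Define functions of $\theta$ by

$$
c_t(k)=\int V_t(x,z;\theta,c)e^{-2\pi i\langle k,x\rangle}d\mu,\qquad \ell=\int|O(\cdot\,;\theta,c)|^2d\mu-2\int O(\cdot\,;\theta,c)\cdot d\nu.\tag{A.1}
$$

This is a recursion, because $V_t$ involves only $c_0,\dots,c_{t-1}$. When $\mu$ and $\nu$ are the images of $\lambda_N$ and $u\lambda_N$ under $x\mapsto(x,a(x))$, it returns $c^N_\theta(a)$ and $\ell^N_\theta(a,u)$. The weighted FNO has the same form.

**Lemma A.1.** *Suppose $\mu,\tilde\mu$ have total variation at most $3^D$ and agree on $\Pi_L$. Suppose $\nu,\tilde\nu$ have total variation at most $U$ and also agree on $\Pi_L$. Then the corresponding solutions of (A.1) satisfy*
$$\|c-\tilde c\|_{C^j(\Theta)}+\|\ell-\tilde\ell\|_{C^j(\Theta)}\le C(1+U)\epsilon_L .$$
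*Here $\epsilon_L=e^{-c'L}$ for some $c'>0$ under (A2), and $\epsilon_L=L^{-r}$, with $r$ arbitrary, for smooth activations.*

*Proof.* Split complex quantities into real and imaginary parts. By induction on $t$, the functions $c_t$ and $\tilde c_t$ are bounded in $C^j(\Theta)$ in terms of the architecture, $\Theta$, $j$ and $R$. Hence $(\theta,c)$ ranges over a fixed compact set.

Let $F$ be an integrand in (A.1), or one of its derivatives of order at most $j$ in $(\theta,c)$. Substituting $z_i=R\cos2\pi\phi_i$ gives a function on $\mathbb T^D$ that is even in each $\phi_i$. Under (A2), compactness gives a bounded holomorphic extension to a strip that does not depend on $(\theta,c)$. In the smooth case, derivatives of every order are uniformly bounded. In both cases, truncating the Fourier series gives an element of $\Pi_L$ within $C\epsilon_L$ of $F$ on $Z$. Therefore

$$\Big|\int F\,d(\mu-\tilde\mu)\Big|\le C\epsilon_L,\qquad\Big|\int F\,d(\nu-\tilde\nu)\Big|\le CU\epsilon_L.\tag{A.2}$$

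Now take $F=V_te^{-2\pi i\langle k,x\rangle}$ and write
$$c_t(k)-\tilde c_t(k)=\int\big[F(\cdot\,;\theta,c)-F(\cdot\,;\theta,\tilde c)\big]d\mu+\int F(\cdot\,;\theta,\tilde c)\,d(\mu-\tilde\mu).$$
The chain rule and (A.2) bound its $C^j$ norm by $C\sum_{t'<t}\|c_{t'}-\tilde c_{t'}\|_{C^j}+C\epsilon_L$. Induction on $t$ proves the claim for $c$. The same splitting then proves it for $\ell$. ∎

**Lemma A.2.** *Let $p\in\Pi_L$ and $0<r\le1\le R$. Let $w=(x,z)$ be real, with $|z|_\infty\le R$. Then*
$$\sup\{|p(x',z')|:\ |\operatorname{Im}x'|_\infty\le2,\ |z'|_\infty\le R\}\le(CR/r)^{2DL}\sup_{\mathbb D(w,r)}|p| .$$

*Proof.* Between concentric discs of radii $r<r'$, the maximum modulus of a polynomial of degree $n$ grows by a factor of at most $(r'/r)^n$. Apply this in one variable at a time. For $x_j$, use that $e^{2\pi iLx_j}p$ is a polynomial of degree at most $2L$ in $e^{2\pi ix_j}$. This exponential maps a disc of radius $r$ with real center onto a set containing a disc of radius $cr$ about the image of the center. ∎

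## B Local estimates for Gaussian fields

Assume (A1). The Cameron–Martin space $\mathcal H$ embeds in $H^{s+d/2}$. It contains all mean-zero functions of that space, and on them the two norms are equivalent.

We use Gaussian concentration [19] in the following form. If $\mathcal S$ is an almost surely finite measurable seminorm with $\mathcal S(f)\le C\|f\|_{\mathcal H}$, then
$$\mathbb P\big(\mathcal S(a)>\mathbb E\mathcal S(a)+t\big)\le e^{-t^2/(2C^2)}.\tag{B.1}$$

Fix an integer $q\ge1$ with $q+1>s+d/2$. Fix a set $Y_0\subset(0,1)^d$ of dyadic points that is unisolvent for algebraic polynomials of total degree at most $q$. Let $I$ be the associated interpolation operator. For a dyadic cube $Q=x_Q+h_Q[0,1]^d\subset[0,1]^d$, put
$$f_Q(y)=f(x_Q+h_Qy),\qquad X_Q(f)=h_Q^{-s}\|f_Q-If_Q\|_{C^\alpha([0,1]^d)}.$$

**Lemma B.1.**

1. *Summing over all dyadic cubes, $\sum_QX_Q(f)^2\le C\|f\|_{H^{s+d/2}}^2$.*
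2. *Uniformly in $Q$, $\mathbb EX_Q(a)\le C$.*
3. *For $x\in X^{(n)}$, the conditional variance of $a_i(x)$, given all other scalar values of $a$ on $X^{(n)}$, is at least $cn^{-2s}$.*

*Proof.* (1) Write $f=\sum_{i\ge0}f_i$, where $f_i$ has frequencies $2^{i-1}\le|k|_\infty<2^i$ and $f_0$ is constant. Let $g$ be a trigonometric polynomial of degree at most $2^i$. Sobolev embedding on cubes of side $2^{-\max(i,j)}$ and Bernstein's inequality give
$$\sum_{h_Q=2^{-j}}\|g\|_{L^\infty(Q)}^2\le C2^{d\max(i,j)}\|g\|_{L^2}^2.$$
For $h_Q=2^{-j}$, Taylor's theorem and the boundedness of $I$ give
$$
X_Q(f_i)\le C2^{js}\begin{cases}2^{-j(q+1)}\|\nabla^{q+1}f_i\|_{L^\infty(Q)},&i\le j,\\[2pt] 2^{(i-j)\alpha}\big(\|f_i\|_{L^\infty(Q)}+2^{-i}\|\nabla f_i\|_{L^\infty(Q)}\big),&i>j.\end{cases}
$$
With $\eta=\min(q+1-s-d/2,\ s-\alpha)>0$, these combine to
$$\Big(\sum_{h_Q=2^{-j}}X_Q(f_i)^2\Big)^{1/2}\le C2^{-\eta|i-j|}\,2^{i(s+d/2)}\|f_i\|_{L^2}.$$
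Sum over $i$ and apply Young's convolution inequality in $j$.

(2) Let $\alpha<\alpha'<2\alpha$ and $h=h_Q$. A Fourier mode $f$ of frequency $k$ satisfies $[f_Q-If_Q]_{\alpha'}\le C\min(|hk|^{q+1},|hk|^{\alpha'})$. So the Gaussian process $g=h^{-s}(a_Q-Ia_Q)$ satisfies
$$\frac{\mathbb E|g(y)-g(y')|^2}{|y-y'|^{2\alpha'}}\le Ch^{-2s}\sum_{k\ne0}|k|^{-2s-d}\min(|hk|^{q+1},|hk|^{\alpha'})^2\le C,$$
because $\alpha'<s<q+1$. Kolmogorov's criterion bounds $\mathbb E[g]_\alpha$. This suffices, since $g$ vanishes on $Y_0$.

(3) Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(0)=1$ and $\int\psi=0$. Let $f$ have $i$th component $\psi(n(\cdot-x))$ and all other components zero. Then $\|f\|_{\mathcal H}\le Cn^s$. Consider any functional of the form $a_i(x)$ minus a linear combination of the other grid values. It takes the value $1$ on $f$, so its variance is at least $\|f\|_{\mathcal H}^{-2}$. ∎

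## C Proof of Theorem 3.5

We use two published results.

- **Extension from a point** [20], in the form used in [17]. Let $\varphi$ be plurisubharmonic on $\mathbb D(0,2)\subset\mathbb C^D$, and let $\varphi(w)>-\infty$. Then some holomorphic $f$ on $\mathbb D(0,2)$ satisfies $f(w)=e^{\varphi(w)}$ and $\int|f|^2e^{-2\varphi}\le C_D$.
- **Remez inequality** [21]. Let $F$ be a subset of positive measure of a convex body $F'\subset\mathbb R^n$. A polynomial $f$ of degree at most $k$ satisfies $\sup_{F'}|f|\le(4n|F'|/|F|)^k\sup_F|f|$.

Set $\beta=2+3s/2$ and $\rho=4\beta/\alpha$. Fix an integer $\kappa$ with
$$\alpha\kappa/2\ge8\rho\,(2\beta D+2).\tag{C.1}$$
Let $B$ be a large power of two, chosen last. Constants do not depend on $B$ unless written $C_B$.

The closed $B$-adic subcubes of $Q_0=[0,1]^d$ form a tree with root $Q_0$. We denote its graph distance by $\operatorname{dist}$ and the parent of $Q$ by $Q^-$.

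### C.1 Nested neighborhoods of the graph

Define
$$Z_Q(f)=\sup_{Q'}B^{-s\operatorname{dist}(Q,Q')/2}X_{Q'}(f),\qquad\Lambda_Q=\max(1,Z_Q(a)),\qquad r_Q=h_Q^s\Lambda_Q.$$
By Lemma B.1 and (B.1), the variables $X_{Q'}(a)$ have uniformly Gaussian tails. At most $(B^d+1)^l$ cubes lie at distance $l$ from $Q$, so
$$\mathbb EZ_Q(a)^2\le C\sum_{l\ge0}B^{-sl}(1+l\log B)\le C.\tag{C.2}$$
For a child $Q'$ of $Q$, the definition gives $B^{-3s/2}\le r_{Q'}/r_Q\le B^{-s/2}$.

To each cube we attach a polynomial change of coordinates on $\mathbb C^D$, called its chart, and a neighborhood:
$$\Phi_Q(y,\zeta)=\big(x_Q+h_Qy,\ (Ia_Q)(y)+r_Q\zeta\big),\qquad\Omega_Q=\Phi_Q(\mathbb D(0,2)).$$
In this chart, the part $\Gamma_Q$ of the graph above $Q$ becomes the graph of $g_Q=(a_Q-Ia_Q)/r_Q$ above $[0,1]^d$. Note that $\|g_Q\|_{C^\alpha}\le1$.

**Lemma C.1.** *Let $Q'$ be a child of $Q$ and let $\Xi=\Phi_Q^{-1}\circ\Phi_{Q'}$. For large $B$:*

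1. *The map $\Xi$ is a polynomial of degree at most $q$, and it is $CB^{-\alpha}$-Lipschitz on $\mathbb D(0,2)$.*
2. *$\Xi(\mathbb D(0,2))\subset\mathbb D(w_0,B^{-\alpha/2})$ for a point $w_0\in\Phi_Q^{-1}(\Gamma_{Q'})$. In particular $\Omega_{Q'}\subset\Omega_Q$.*
3. *$\Xi(\mathbb D(w,r))\supset\mathbb D(\Xi(w),rB^{-\beta})$ whenever $|w|_\infty\le1$ and $r\le1$.*

*Proof.* We have $\Xi(y,\zeta)=(y_0+y/B,\ \pi(y)+\varepsilon\zeta)$, where $\varepsilon=r_{Q'}/r_Q$ and $\pi$ has degree at most $q$. On $[0,1]^d$,
$$\pi(y)=g_Q(y_0+y/B)-\varepsilon g_{Q'}(y),$$
so $|\pi(y)-\pi(0)|\le2B^{-\alpha}$ there. Equivalence of norms on polynomials of degree at most $q$ gives (1). Taking $w_0=\Xi(0,g_{Q'}(0))$ gives (2).

For (3), move the image point by less than $rB^{-\beta}$ in each coordinate. Then $y$ moves by less than $rB^{1-\beta}$, and $\zeta$ moves by less than $B^{3s/2}(rB^{-\beta}+CrB^{1-\beta-\alpha})<r$. ∎

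Call $Q$ *good* if every complex algebraic polynomial $f$ of total degree at most $\kappa q$ satisfies
$$\sup_{\mathbb D(0,2)}|f|\le B\sup_{y\in[0,1]^d}|f(y,g_Q(y))|.$$
Otherwise call $Q$ *bad*. Call $Q$ *spoiled* if some finite descending path that starts at $Q$ has more bad cubes than good ones.

### C.2 Decay across scales

Let $\varphi\ge0$ be continuous and plurisubharmonic on $\mathbb C^D$, with $\varphi=0$ on $\Gamma$. Put $\varphi_Q=\sup_{\Omega_Q}\varphi$. Let $\varphi_Q^+$ be the largest value of $\varphi_{Q'}$ among the children $Q'$ of $Q$.

**Lemma C.2.** *For large $B$ and every $Q\ne Q_0$,*
$$\varphi_Q-\varphi_Q^+\le\rho\,(\varphi_{Q^-}-\varphi_Q).$$
*If $Q$ is good, the factor $\rho$ can be replaced by $1/(4\rho)$.*

*Proof.* Work in the chart of $Q^-$, and subtract the constant $\varphi_{Q^-}$ from $\varphi$. Let $t=\varphi_{Q^-}-\varphi_Q^+$. If $t=0$ there is nothing to prove, so assume $t>0$.

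Now $\varphi\le0$ on $\mathbb D(0,2)$. Two applications of Lemma C.1(3) show that $\varphi\le-t$ on $\mathbb D(w',B^{-2\beta})$ for every $w'\in\Gamma_Q$. Moreover $\Omega_Q\subset\mathbb D(w_0,B^{-\alpha/2})$ for some $w_0\in\Gamma_Q$.

By the three-circles theorem, $\sup_{\mathbb D(w_0,r)}\varphi$ is convex in $\log r$. Interpolating between $r=B^{-2\beta}$ and $r=1$ gives $\varphi\le-t/\rho$ on $\Omega_Q$. Since $\varphi_Q-\varphi_Q^+\le t$, the first claim follows.

Now let $Q$ be good. The claim is homogeneous in $\varphi$, so we may rescale $\varphi$ to make $t=(\alpha\kappa/2)\log B$. Fix $w\in\Omega_Q$, and let $f$ be given by extension from the point $w$. For polydiscs inside $\mathbb D(0,2)$, the mean value inequality gives
$$|f(w')|\le Cr^{-D}\exp\Big(\sup_{\mathbb D(w',r)}\varphi\Big).$$
Hence $|f|\le C$ on $\mathbb D(w_0,\frac12)$, and $|f|\le CB^{2\beta D}e^{-t}$ on $\Gamma_Q$.

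Let $f_\kappa$ be the Taylor polynomial of $f$ of degree $\kappa$ at $w_0$. Then $|f-f_\kappa|\le CB^{-\alpha\kappa/2}=Ce^{-t}$ on $\Omega_Q$. In the chart of $Q$, the polynomial $f_\kappa$ has degree at most $\kappa q$. Because $Q$ is good,
$$e^{\varphi(w)}=|f(w)|\le CB^{1+2\beta D}e^{-t}\le B^{2+2\beta D}e^{-t}.$$
By (C.1), $\varphi\le-t+t/(8\rho)$ on $\Omega_Q$. So $\varphi_Q-\varphi_Q^+\le t/(8\rho)$ and $\varphi_{Q^-}-\varphi_Q\ge t/2$. ∎

**Lemma C.3.** *If $Q\ne Q_0$ is not spoiled, then $\varphi_Q\le\frac12\varphi_{Q^-}$.*

*Proof.* Set $Q^{(0)}=Q^-$ and $Q^{(1)}=Q$. For $i\ge1$, let $Q^{(i+1)}$ be a child of $Q^{(i)}$ that attains $\varphi^+_{Q^{(i)}}$. Put $\Delta_i=\varphi_{Q^{(i)}}-\varphi_{Q^{(i+1)}}$.

At least half of $Q^{(1)},\dots,Q^{(i)}$ are good, so Lemma C.2 gives $\Delta_i\le2^{-i}\Delta_0$. By Lemma C.1, the sets $\Omega_{Q^{(i)}}$ shrink to a point of $\Gamma$, so $\varphi_{Q^{(i)}}\to0$. Therefore
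$$\varphi_Q=\sum_{i\ge1}\Delta_i\le\Delta_0=\varphi_{Q^-}-\varphi_Q.\qquad∎$$

### C.3 Few cubes are spoiled

Call a finite connected subtree $S$ *binary* if it contains $Q_0$ and each of its cubes has at most two children in $S$.

**Lemma C.4.** *Let $\tau'>0$ and let $B$ be large enough. For every $J\ge1$, with probability at least $1-B^{-\tau'J}$, each binary subtree with $|S|\ge J$ has at most $|S|/6$ bad cubes.*

*Proof.* **Step 1: a sufficient condition for goodness.** Let $n_1$ be the dimension of the space of polynomials of total degree at most $\kappa q$ in $D$ variables. Its Vandermonde determinant at $n_1$ points $(y_i,\xi_i)\in\mathbb R^d\times\mathbb R^m$ is a nonzero polynomial of degree at most $n_2=n_1\kappa q$. Fix an integer $G\ge48n_2(d+\tau'+1)$.

Dyadic points are dense. We can therefore choose disjoint sets $Y_1,\dots,Y_G\subset(0,1)^d\setminus Y_0$, each consisting of $n_1$ dyadic points, so that the determinant $\mathsf V_l(\xi)$ with spatial points $Y_l$ is not identically zero in $\xi$. Put
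$$\xi_Q^l=\big(h_Q^{-s}(a_Q-Ia_Q)(y)\big)_{y\in Y_l}.$$

Call $Q$ *large* if $\Lambda_Q>\log B$. Call it *degenerate* if, for every $l$, both $|\xi_Q^l|_\infty\le\log B$ and $|\mathsf V_l(\xi^l_Q)|\le B^{-1/2}$.

Suppose that $Q$ is neither. Then all entries of the $\xi^l_Q$ are at most $\log B$ in modulus, and $|\mathsf V_l(\xi_Q^l)|>B^{-1/2}$ for some $l$. For $f$ of degree at most $\kappa q$, apply Cramer's rule to $f(y,\xi/\Lambda_Q)$. It bounds the coefficients of $f$ by
$$(\log B)^CB^{1/2}\sup_y|f(y,g_Q(y))|.$$
So for large $B$ the cube is good.

**Step 2: large cubes.** Fix a binary subtree $S$ with $n$ cubes, and let $\mathcal S(f)^2=\sum_{Q\in S}Z_Q(f)^2$. Any cube has at most $3^l$ elements of $S$ at distance $l$. Lemma B.1(1) therefore gives
$$\mathcal S(f)^2\le\sum_{Q'}X_{Q'}(f)^2\sum_{l\ge0}3^lB^{-sl}\le C\|f\|_{\mathcal H}^2.$$
By (C.2), $\mathbb E\mathcal S(a)\le C\sqrt n$. If $n/12$ cubes of $S$ are large, then $\mathcal S(a)\ge\sqrt{n/12}\,\log B$. By (B.1), this has probability at most $\exp(-cn\log^2B)$.

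**Step 3: degenerate cubes.** Let $n_3$ be a power of two such that $Y_0,\dots,Y_G$ lie in $n_3^{-1}\mathbb Z^d$, and take $B\ge n_3$. Fix $S'\subset S$. Reveal the values of $a$ on $x_Q+h_Q(Y_0\cup\dots\cup Y_G)$ for $Q\in S'$, one scalar at a time. Proceed from coarse cubes to fine ones, and begin with $Y_0$ in each cube.

When $Q$ is treated, its points and all earlier points lie on the grid $X^{(n_3/h_Q)}$. None of its points has appeared before. Indeed, they are interior to $Q$, whereas points from coarser cubes lie in $h_Q\mathbb Z^d$ and points from other cubes of the same size lie outside $Q$.

By Lemma B.1(3), each new coordinate of $\xi_Q^l$ has conditional variance at least $cn_3^{-2s}$. The joint density of $(\xi^l_Q)_{Q\in S',\,l\le G}$ is therefore at most $C^{|S'|}$.

By the Remez inequality, the set $\{|\xi|_\infty\le\log B,\ |\mathsf V_l(\xi)|\le B^{-1/2}\}$ has volume at most $(\log B)^CB^{-1/(2n_2)}$. So for large $B$, all cubes of $S'$ are degenerate with probability at most $B^{-G|S'|/(4n_2)}$. Summing over $S'$, the probability that $n/12$ cubes of $S$ are degenerate is at most $2^nB^{-(d+\tau'+1)n}$.

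**Step 4: union bound.** There are at most $4^n$ plane trees with $n$ vertices, and hence at most $(4B^d)^n$ choices of $S$. For large $B$, the total failure probability is at most
$$\sum_{n\ge J}(4B^d)^n\big(e^{-cn\log^2B}+2^nB^{-(d+\tau'+1)n}\big)\le B^{-\tau'J}.\qquad∎$$

**Lemma C.5.** *On the event of Lemma C.4, every descending path $Q_0,Q_1,\dots,Q_J$ has at most $J/2$ spoiled cubes among $Q_1,\dots,Q_J$.*

*Proof.* Suppose there are more. Take the first spoiled cube among $Q_1,\dots,Q_J$, and a path witnessing that it is spoiled. Let $Q_l$ be the last cube that this witness shares with the given path. Repeat with the first spoiled cube after $Q_l$, and continue in the same way.

The witnesses obtained are disjoint and cover all spoiled $Q_j$ with $j\ge1$. Their total number of cubes $n$ therefore exceeds $J/2$, and more than $n/2$ of those cubes are bad. Together with the given path they form a binary subtree $S$ with
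$$J\le|S|\le J+1+n\le3n.$$
This subtree has more than $|S|/6$ bad cubes, which is a contradiction. ∎

### C.4 Conclusion

Take $\tau'=2(\beta+2)\tau$, and fix $B$ large enough for the preceding lemmas. Work on the event of Lemma C.4, and assume also that $\Lambda_{Q_0}+\|a\|_\infty\le B^J$. By (B.1), the combined failure probability is at most $C_BB^{-\tau'J}$.

Let $p\in\Pi_L$ with $\|p\|_\Gamma\le1$, and put $\varphi=\max(\log|p|,0)$. For any cube $Q_J$ of level $J$, Lemmas C.3 and C.5 give
$$\varphi_{Q_J}\le2^{-J/2}\varphi_{Q_0}.$$

Put $\delta_J=B^{-(\beta+2)J}$. The map $\Phi_{Q_0}^{-1}$ is $CB^J$-Lipschitz where $|x|_\infty\le2$. Together with Lemma C.1(3), this shows that $\Omega_{Q_J}$ contains $\mathbb D(w,\delta_J)$ for every $w\in\Gamma_{Q_J}$. Also $\Omega_{Q_0}\subset\{|x|_\infty\le2,\ |z|_\infty\le CB^J\}$. Lemma A.2 therefore gives
$$\varphi_{Q_0}\le\varphi_{Q_J}+C_BLJ.$$

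For $J\ge2$, the two inequalities imply $\varphi_{Q_J}\le2C_BLJ2^{-J/2}$. This is at most $1$ when $L\le2^{J/4}$ and $J$ is large. Hence $\mathsf M(L,\delta_J)$ holds for all $L\le2^{J/4}$.

Given a small $\delta$, take the largest $J$ with $\delta_J\ge\delta$, so that $\delta\ge\delta_J^2$. Set
$$\gamma_0=\frac{\log2}{8(\beta+2)\log B}.$$
Then $\delta^{-\gamma_0}\le2^{J/4}$ and $B^{-\tau'J}\le\delta^\tau$. The remaining values of $\delta$ are covered by enlarging $C$. ∎

## D Proof of Theorem 3.2

### D.1 Proof of Lemma 3.6

Constants here depend only on $d$, $m$ and $\alpha$. Every requirement below that $N$ be large follows from (3.2).

For $f\in(\Pi_L)^m$, we also write $f$ for the array $f(x,a(x))$. Property $\mathsf M(L,\delta)$ and Cauchy's estimate give
$$|f|+\delta|\nabla f|\le C\|f\|_\Gamma\quad\text{within maximum-norm distance }\delta/2\text{ of }\Gamma.\tag{D.1}$$

**Step 1: the grid controls polynomials on the graph.** Let $x_*$ maximize $|f(x,a(x))|$, and put $\varrho=(c\delta/H)^{1/\alpha}$ with $c$ small. By (D.1), $|f(x,a(x))|\ge\frac12\|f\|_\Gamma$ whenever $|x-x_*|_\infty\le\varrho$. Since $\varrho N\ge1$, this cube contains at least $(\varrho N)^d$ nodes. Hence
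$$\|f\|_\Gamma\le A\|f\|_N,\qquad A=2\varrho^{-d/2}=C(H/\delta)^{d/(2\alpha)}.\tag{D.2}$$

**Step 2: the aliasing error of point samples.** For $p\in\Pi_L$, let $\mathcal A(p)=\int p(x,a(x))\,d(\lambda_M-\lambda_N)$. Only the values of the array can move, so we need a bound in terms of $\nabla_zp$ alone. We claim that
$$|\mathcal A(p)|\le CHN^{-\alpha}\|\nabla_zp\|_\Gamma.\tag{D.3}$$

Choose a Fejér mean $\bar a$ of $a$, of degree at most $C(H/\delta)^{1/\alpha}$, with $\|a-\bar a\|_\infty\le\delta/4$ and $[\bar a]_\alpha\le H$. The function $p(x,\bar a(x))$ is a trigonometric polynomial of degree at most $C(H/\delta)^{1+1/\alpha}<N$. Both $\lambda_N$ and $\lambda_M$ integrate it exactly.

The remaining part of the integrand is
$$p(x,a(x))-p(x,\bar a(x))=g(x)\cdot(a-\bar a)(x),\qquad g(x)=\int_0^1\nabla_zp\big(x,\bar a(x)+t(a-\bar a)(x)\big)dt.$$
Let $|x-x'|_\infty\le1/N$. Since $HN^{-\alpha}\le\delta/4$, the bound (D.1) gives
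$$|g(x)|\le C\|\nabla_zp\|_\Gamma,\qquad|g(x)-g(x')|\le C\delta^{-1}HN^{-\alpha}\|\nabla_zp\|_\Gamma .$$
So $g\cdot(a-\bar a)$ oscillates by at most $CHN^{-\alpha}\|\nabla_zp\|_\Gamma$ on cubes of side $1/N$. Comparing each of $\lambda_N$ and $\lambda_M$ with Lebesgue measure proves (D.3).

**Step 3: correcting the samples.** Let $\mathcal V=\{\nabla_zp:p\in\Pi_L\}$. By (D.1) and (D.2), $\|\cdot\|_N$ is a Hilbert norm on $\mathcal V$. We look for $\tilde a=a+f$ with $f\in\mathcal V$. Equation (3.3) becomes
$$\langle f,\nabla_zp\rangle_N=\mathcal A(p)-\mathcal R_f(p)\qquad\text{for all }p\in\Pi_L,$$
where
$$\mathcal R_f(p)=\int\big[p(x,a+f)-p(x,a)-\nabla_zp(x,a)\cdot f\big]d\lambda_N.$$

Both functionals vanish when $\nabla_zp=0$. They therefore have Riesz representatives $f_0$ and $r(f)$ in $\mathcal V$, and the equation reads $f=f_0-r(f)$. By (D.2) and (D.3), $\|f_0\|_N\le\eta:=CAHN^{-\alpha}$.

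On the ball $\|f\|_N\le2\eta$ we have
$$\|f\|_\Gamma\le2A\eta\le\min(\delta/2,\,N^{-\alpha/2}).$$
For $f,f'$ in this ball, (D.1) and (D.2) give
$$|\mathcal R_f(p)-\mathcal R_{f'}(p)|\le C\delta^{-1}A\eta\,\|\nabla_zp\|_\Gamma\|f-f'\|_N\le CA^3\frac H\delta N^{-\alpha}\|\nabla_zp\|_N\|f-f'\|_N.$$
By (3.2), $r$ is $\frac12$-Lipschitz on the ball. Since $r(0)=0$, the map $f\mapsto f_0-r(f)$ is a contraction of the ball into itself. Its fixed point gives $\tilde a$. ∎

### D.2 Completion of the proof

Choose $\vartheta>0$ with $2\vartheta(1+3d/(2\alpha))<\alpha/2$. Let $\gamma_0$ be given by Theorem 3.5 with tail exponent $(\tau+1)/\vartheta$. Put
$$\gamma=\vartheta\gamma_0/2,\qquad\delta=N^{-\vartheta},\qquad H=N^\vartheta,\qquad L=\lceil N^\gamma\rceil.$$

For large $N$, both (3.2) and $2L\le\delta^{-\gamma_0}$ hold. The seminorm $[a]_\alpha$ has Gaussian tails. So the hypotheses of Lemma 3.6 at degree $2L$ fail with probability at most $CN^{-\tau-1}$. Let $N_*$ be the least integer from which they always hold. Summing over $N$ gives $\mathbb P(N_*>N)\le CN^{-\tau}$.

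For $N\ge N_*$, take $\tilde a$ from Lemma 3.6 at degree $2L$. Let $p_u(\cdot,a)$ be the orthogonal projection of $u$, componentwise in $L^2(\lambda_M)$, onto $\{p(\cdot,a):p\in\Pi_L\}$. Set $\tilde u(x)=p_u(x,\tilde a(x))$.

For $p\in\Pi_L$, the components of $p_up$ lie in $\Pi_{2L}$. Hence
$$\int\tilde u\,p(x,\tilde a)\,d\lambda_N=\int(p_up)(x,a)\,d\lambda_M=\int u\,p(x,a)\,d\lambda_M.$$
In the same way, $\|\tilde u\|_N=\|p_u(\cdot,a)\|_M\le\|u\|_M$.

Lemma A.1 now applies with $R=\|a\|_\infty+1$ and $U=\|u\|_M$. Since $L\ge N^\gamma$, it gives (3.1). For smooth activations, use the lemma with exponent $r/\gamma$. ∎

## E Proof of Theorem 3.3

Let $L$ be the largest integer with $(9L)^D<N^d$. If $L=0$, then $N$ is bounded and zero arrays suffice. Assume $L\ge1$.

We first choose $\eta_1,\dots,\eta_m\in(\mathbb Z/N\mathbb Z)^d$ such that
$$k+\sum_il_i\eta_i\not\equiv0\pmod N\quad\text{for all nonzero }(k,l)\in\mathbb Z^D\text{ with }|(k,l)|_\infty\le3L.\tag{E.1}$$
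For $l=0$ this holds because $3L<N$.

Suppose $\eta_1,\dots,\eta_{i-1}$ have been chosen. Fix $l$ whose last nonzero entry is $l_i$, and let $g=\gcd(l_i,N)\le3L$. The congruence is solvable for $\eta_i$ for at most $(6L/g+1)^d$ values of $k$, and it then has $g^d$ solutions. Each $l$ thus excludes at most $(9L)^d$ candidates. In total at most $(9L)^D<N^d$ are excluded, so a valid $\eta_i$ exists.

Define maps into $\mathbb T^D$ by
$$\tilde\phi(x)=\big(x,(\langle\eta_i,x\rangle)_{i\le m}\big),\qquad\phi(x)=\Big(x,\big(\tfrac1{2\pi}\arccos(a_i(x)/R)\big)_{i\le m}\Big).$$
By (E.1), $\int F\circ\tilde\phi\,d\lambda_N=\int_{\mathbb T^D}F$ for every trigonometric polynomial $F$ of degree at most $3L$ in each variable.

Let $\mathsf F_n(t)=\sum_{|j|<n}(1-|j|/n)e^{2\pi ijt}$ be the Fejér kernel, and let $\mathsf K$ be the $D$-fold tensor power of $2\mathsf F_{2L}-\mathsf F_L$. Convolution with $\mathsf K$ reproduces trigonometric polynomials of degree at most $L$. Set $\tilde a_i(x)=R\cos2\pi\langle\eta_i,x\rangle$ and
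$$\omega(x)=\int\mathsf K\big(\tilde\phi(x)-\phi(x')\big)\,d\lambda_M(x'),\qquad\tilde u(x)=\int\mathsf K\big(\tilde\phi(x)-\phi(x')\big)\,u(x')\,d\lambda_M(x').$$

Under the substitution $z_i=R\cos2\pi t_i$, each $p\in\Pi_L$ becomes a trigonometric polynomial $F$ of degree at most $L$. Therefore
$$\int\omega\,p(x,\tilde a)\,d\lambda_N=\int(\mathsf K*F)(\phi(x'))\,d\lambda_M(x')=\int p(x,a)\,d\lambda_M.$$
The same calculation matches the moments of $\tilde u\lambda_N$ with those of $u\lambda_M$.

Finally, $|\mathsf K|$ is bounded by the tensor power of $2\mathsf F_{2L}+\mathsf F_L$, which has degree below $2L$ and integral $3^D$. Hence $\int|\omega|\,d\lambda_N\le3^D$ and $\int|\tilde u|\,d\lambda_N\le3^D\|u\|_M$. Since $L\ge cN^{d/D}$, Lemma A.1 completes the proof. ∎

## F Proof of Theorem 4.2

Let $\sigma$ be GeLU, let $\|a\|_\infty\le R$, and write $\epsilon=\operatorname{err}(\tilde\mu)$. We first show that, for every multi-index $\nu$,
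$$\Big|\int\iota^\nu\,d(\mu-\tilde\mu)\Big|\le C\,(|\nu|+2)!\;\epsilon^{c},\tag{F.1}$$
with constants independent of $\nu$.

The function $F(\theta)=\int\sigma(\theta_0+\langle\theta',\iota\rangle)\,d(\mu-\tilde\mu)$ is entire. It is bounded by $C$ on $\mathbb D(0,3)$ and by $\epsilon$ for real $\theta$ with $|\theta|_\infty\le1$. Apply the two-constants theorem in the disc of radius $3$ slit along $[-1,1]$, one variable at a time. This gives $|F|\le C\epsilon^c$ on $\mathbb D(0,1)$.

Choose $j\in\{1,2\}$ so that $j+|\nu|$ is even. Then
$$\partial_{\theta_0}^j\partial_{\theta'}^\nu F(0)=\sigma^{(j+|\nu|)}(0)\int\iota^\nu d(\mu-\tilde\mu).$$
For $n\ge1$ we have $|\sigma^{(2n)}(0)|=2n(2n-3)!!/\sqrt{2\pi}\ge\frac12$. Cauchy's estimate now gives (F.1).

**(a)** Let $L=\lceil N^{d/D}\rceil$, so that $\dim\Pi_L>N^d$. Some nonzero $p\in\Pi_L$ vanishes on the support of $\tilde\mu$. By Theorem 3.5 with $\tau=2$ and the Borel–Cantelli lemma, almost surely $\mathsf M(L,L^{-1/\gamma_0})$ holds for all large $L$. We may therefore normalize $\|p\|_\Gamma=1$.

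The argument for (D.2), applied with Lebesgue measure, gives $\int p^2d\mu\ge L^{-C}$. Lemma A.2 and Cauchy's estimate bound the coefficients of $p$ by $L^{CL}$. So $p^2$ is a combination of the monomials $\iota^\nu$ with $|\nu|\le2DL$, whose coefficients have absolute sum at most $L^{CL}$. By (F.1), $L^{-C}\le L^{CL}\epsilon^c$, which is the claim.

**(b)** Take a nonconstant component $a_i$, and let $h=cN^{-d}$. The range of $a_i$ contains an interval $(t-2h,t+2h)$ that avoids the $z_i$-coordinates of all points of the rule. Consider the hat function
$$\sigma(z_i-t+2h)-2\sigma(z_i-t)+\sigma(z_i-t-2h).$$
Its integral under $\tilde\mu$ is zero. By Hölder continuity, its integral under $\mu$ is at least $ch^{1+d/\alpha}$. Since ReLU is positively homogeneous, each of the three terms is a bounded multiple of an admissible neuron. This proves the bound.

**(c)** Let $\psi$ be the bump from Lemma B.1. Take $a_1(x)=cN^{-s}\psi(8Nx)$, periodized, and let the other components vanish. For small $c$ the norm bounds hold. Write $m_j=\int z_1^jd\mu$ and $\tilde m_j=\int z_1^jd\tilde\mu$.

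The support of $a_1$ has measure at most $(8N)^{-d}$, so the Cauchy–Schwarz inequality gives $m_4\ge8N^dm_2^2$. On the other hand, every unweighted array satisfies $\tilde m_4\le N^d\tilde m_2^2$. Hence either $\tilde m_2\ge2m_2$ or $\tilde m_4\le m_4/2$. One of the two moments is therefore wrong by at least $cN^{-4s-d}$, and (F.1) gives the claim.

**(d)** Condition on the measurements. This fixes the rule, and it changes the covariance of $a$ by an operator of rank at most $mN^d$. By the min–max principle, the conditional covariance has an eigenvalue $\lambda\ge cN^{-2s-d}$.

Condition also on the component of $a$ orthogonal to the corresponding eigenvector. Then
$$\int|z|^2d\mu=(\sqrt\lambda\,\chi+t_1)^2+t_2,$$
where $\chi$ is standard normal and $t_1,t_2$ are constants. For small $c$, this variable lies within $c\lambda$ of any given number with probability at most $\frac14$.

So with probability at least $\frac12$, both $\|a\|_\infty\le R$ and $\big|\int|z|^2d(\mu-\tilde\mu)\big|\ge c\lambda$ hold. On this event, (F.1) gives $\epsilon\ge N^{-C}$. ∎
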